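\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mA}{\boldsymbol{A}}
\newcommand{\mB}{\boldsymbol{B}}
\newcommand{\mD}{\boldsymbol{D}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\mJ}{\boldsymbol{J}}
\newcommand{\mM}{\boldsymbol{M}}
\newcommand{\mQ}{\boldsymbol{Q}}
\newcommand{\mU}{\boldsymbol{U}}
\newcommand{\mW}{\boldsymbol{W}}
\newcommand{\mG}{\boldsymbol{\Gamma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Optimum Decentralized Sequential Estimation of Linear Regression Parameters from a Limited Number of Running Sums}
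\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fusion center sequentially estimates $n$ regression coefficients from running sums that sensors report by level-triggered sampling. Least squares needs about $n^2/2$ sums, and Y{\i}lmaz, Moustakides and Wang proposed a scheme with only $2n$. We find the minimum average stopping time attainable with $m=\alpha n^2/2$ sums of {\em arbitrary} functions of the observations, chosen in advance. The setting is Gaussian, with high accuracy, infrequent transmissions, large $n$, and signal-to-noise ratio at most $s$. If the same functions are used throughout, the minimum is $1+s(1-\alpha)$ times the centralized stopping time, and it is attained by reporting a cyclic band of the Gram matrix. If the functions may follow a schedule, the minimum is smaller and again has a closed form. The optimum scheme then reports complete rows of the Gram matrix below an explicit value of $\alpha$, and a principal block above it. In both cases, any subquadratic number of sums costs the full factor $1+s$.
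\end{abstract}

\section{Introduction}

We study the sequential estimation of a vector $X\in\bR^n$ by a fusion center (FC) and $K$ sensors. At time $t$, sensor $k$ observes a regressor $H_t^k\in\bR^n$ and the response
\begin{equation}
\label{eq:model}
 y_t^k=(H_t^k)^TX+w_t^k,
\end{equation}
where $w_t^k$ is noise. The FC should stop as early as a target accuracy allows. The least squares (LS) estimator uses the data only through the running sums $\mU_t=\sum HH^T$ and $V_t=\sum Hy$, which have $n(n+3)/2$ distinct entries. Running sums suit sensor networks. Each needs one register, and each can be reported by {\em level-triggered sampling}, i.e., by a pulse whenever the sum has moved by a fixed amount. Each also needs its own stream of pulses.

For a scalar parameter, estimators of this kind are asymptotically optimal \cite{Fellouris,YW}. For a vector, Y{\i}lmaz, Moustakides and Wang \cite{YMW} avoid the quadratic number of streams by reporting only $V_t$ and the diagonal of $\mU_t$. The FC fills in the other entries from the known correlations of the regressors, and the simulated stopping times are close to the centralized ones. The diagonal is only one possible choice, since a register can accumulate any function of $(H,y)$. We therefore ask: {\em given $m$ registers per sensor, what should they accumulate, and how early can the FC then stop?}

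We answer this question for Gaussian regressors and large $n$. Let $s$ bound the signal-to-noise ratio (SNR), and put $\alpha=\min\{1,2m/n^2\}$. With fixed functions, the optimum stopping time is $1+s(1-\alpha)$ times the centralized one. With functions that follow a schedule over time and sensors, the factor is $1/\eta(\alpha)$, where $\eta=\max\{\eta_{\rm r},\eta_{\rm b}\}$ and
\begin{equation}
\label{eq:eta}
 \eta_{\rm r}(\alpha)=1-\frac{s(1-\alpha)}{1+s\sqrt{1-\alpha}},\qquad
 \eta_{\rm b}(\alpha)=\frac{\sqrt\alpha}{1+s(1-\sqrt\alpha)}+\frac{1-\sqrt\alpha}{1+s}.
\end{equation}
Both optima are attained by $V_t$ and suitable entries of $\mU_t$, so other functions of the data bring no gain.

Earlier lower bounds for decentralized estimation count bits rather than sums \cite{DJWZ,BHO}. They do not capture the present loss, because a sensor that solves its own LS problem needs to send only $n$ numbers \cite{DJWZ,DS}. A quadratic bound on one-round communication is proved in \cite{AS}, for worst-case quadratic objectives. Aggregation of the full pair $(\mU_t,V_t)$ is studied in \cite{Alsulaimawi}, and exact efficiencies of sketches that mix the rows of the data are found in \cite{DL}. Estimation from a given list of averages is the subject of the generalized method of moments \cite{Hansen} and of compressive learning \cite{GBKT}. To our knowledge, the best efficiency over all lists of a given length has not been determined for regression.

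The closest techniques are those of statistical query lower bounds \cite{DKS,DKoS}, from which we borrow moment matching and the Hermite correlation estimate. Those bounds treat bounded queries answered within a tolerance. Here every linear combination of the sums is as accurate as its own variance under the true $X$ permits, and that variance can depend strongly on $X$. Controlling this dependence is the main step of our proof. The competition between the two expressions in \eqref{eq:eta} is an instance of the dichotomy found by Ahlswede and Katona \cite{AK} for sums of squared degrees in graphs, and by Reiher and Wagner \cite{RW} for higher powers.

Section \ref{sec:back} gives the background. Section \ref{sec:info} bounds the information in $m$ running sums. Section \ref{sec:dec} presents the estimator and proves its optimality, and Section \ref{sec:conc} concludes. Matrices are written in bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $x^+=\max\{x,0\}$. The letter $c$ denotes constants that depend only on $s$, and $n\ge2$ throughout.

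\section{Background}
\label{sec:back}

The regressors and noises in \eqref{eq:model} are independent, centered and Gaussian, with known covariance $\boldsymbol\Sigma\succ0$ and variance $\sigma^2$. The SNR is $X^T\boldsymbol\Sigma X/\sigma^2$, and we measure the estimation error by the same quadratic form. After a linear change of variables we may thus assume
\[
 H=[h_1,\ldots,h_n]^T\sim\cN(0,\mI),\qquad w\sim\cN(0,1),\qquad X\in\cX\triangleq\{X:\|X\|^2\le s\}.
\]
We seek a stopping time $\cT$ and an estimator $\hat X$ that solve
\begin{equation}
\label{eq:problem}
 \min\ \sup_{X\in\cX}\Exp_X[\cT]\quad\text{s.t.}\quad\sup_{X\in\cX}\Exp_X\|\hat X-X\|^2\le C.
\end{equation}
The centralized LS estimator has mean squared error (MSE) $n/(Kt-n-1)$ at time $t$. As $C\to0$ it needs time $n/(KC)$ to first order, and this is our benchmark.

Write $Z=(H,y)$, and let $S=H(y-H^TX)=Hw$ be the score. A {\em feature map} of length $m$ is a measurable $\Phi:\bR^{n+1}\to\bR^m$ with $\sup_{X\in\cX}\Exp_X\|\Phi(Z)\|^2<\infty$. Let $\Pi_X$ be the orthogonal projection in $L^2(\Pro_X)$ onto the span of $1$ and the entries of $\Phi$, applied entrywise to vectors. Define
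\begin{equation}
 \mJ_\Phi(X)\triangleq\Exp_X\big[(\Pi_XS)(\Pi_XS)^T\big]\preceq\mI.
\end{equation}
Under the usual regularity conditions, $\mJ_\Phi^{-1}$ is the asymptotic covariance of the best moment estimator based on $\sum_t\Phi(Z_t)$ \cite{Hansen}.

We use three standard facts about Gaussian variables \cite[Ch.~1]{Nualart}.
\begin{itemize}
\item[(G1)] Let $\mathsf h_j$ be the orthonormal Hermite polynomials. If $\zeta,\zeta'$ are jointly Gaussian and standard with correlation $r$, then $\Exp[\mathsf h_i(\zeta)\mathsf h_j(\zeta')]=r^j\one_{\{i=j\}}$.
\item[(G2)] A vector $P$ of polynomials of degree at most four in jointly Gaussian variables satisfies $(\Exp\|P\|^4)^{1/4}\le9(\Exp\|P\|^2)^{1/2}$.
\item[(G3)] Let $G\sim\cN(0,\mI)$. If $V:\bR^n\to\bR^n$ is $C^1$, and $V$ and $\nabla V$ grow at most polynomially, then $\Exp(G^TV(G)-\dv V(G))^2\le\Exp\|V(G)\|^2+\Exp\|\nabla V(G)\|_F^2$.
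\end{itemize}

\section{Information in Running Sums}
\label{sec:info}

In this section we show that an arbitrary feature map is essentially no more informative than a selection of entries of $\mU_t$, and then we find the best selection. Here and in the Appendix, $\Exp$ without a subscript also averages over $X\sim\cN(0,\mI/\lambda)$, where $\lambda\triangleq n/s$.

\subsection{The Information Bound}

Let $\cQ$ be the span of the orthonormal functions $h_ih_j$, $i<j$, and $(h_i^2-1)/\sqrt2$. Consider a subspace $\cQ_0\subset\cQ$ of dimension $d$, which will consist of quadratic forms that the features miss. Let $q_{ij}$ be the orthogonal projection of $h_ih_j$ onto $\cQ_0$, and put
\[
 \mQ=\mQ(H)\triangleq[q_{ij}],\qquad\mG\triangleq\Exp[\mQ^2],\qquad\Xi\triangleq\mQ(\lambda X-S).
\]
For an orthonormal basis $\{f_l\}$ of $\cQ_0$ we have $\Tr(\mQ(H)\mQ(H'))=2\sum_lf_l(H)f_l(H')$. Moreover, for a fixed vector $V$, $\mQ V$ is the projection of $(HH^T-\mI)V$, whose second moment is $(n+1)\|V\|^2$. Hence, with $\mQ'$ an independent copy of $\mQ$,
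\begin{equation}
\label{eq:gamma}
 \Tr\,\mG=2d,\qquad\Exp[\Tr(\mQ\mQ')]^2=4d,\qquad0\preceq\mG\preceq(n+1)\mI,
\end{equation}
where the middle expression is the second moment of $\Tr(\mQ\mQ')$.

The rowwise divergence $\dv\mQ$ is linear in $H$. Integration by parts gives $\Exp[h_l\,\partial_jq_{ij}]=\Exp[q_{ij}q_{jl}]$, so $\dv\mQ=\mG H$. Since $\Exp\|\nabla q\|^2=2\Exp q^2$ for $q\in\cQ$, applying (G3) to each row yields
\begin{equation}
\label{eq:theta}
 \mQ H=\mG H+\Theta,\qquad\Exp\|\Theta\|^2\le3\,\Tr\,\mG\le cn^2.
\end{equation}
It follows that
\begin{equation}
\label{eq:xi}
 \Exp_X\|\Xi\|^2=\lambda^2X^T\mG X+\Exp\|\mQ H\|^2\le cn^3(1+\|X\|^2).
\end{equation}
The next lemma, proved in the Appendix, shows that the part of $\Xi$ visible to the features is of smaller order than $n^3$.

\begin{lem}
\label{lem:key}
For every feature map of length $m<n^2/2$ there is a subspace $\cQ_0\subset\cQ$ of codimension at most $m+1$ such that
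\[
 \Exp\big[\one_{\{X\in\cX\}}\|\Pi_X\Xi\|^2\big]\le cn^{13/5}.
\]
\end{lem}

\begin{thm}
\label{thm:info}
For every feature map $\Phi$ of length $m$ there is a matrix $\mG$, with $0\preceq\mG\preceq(n+1)\mI$ and $\Tr\,\mG\ge(1-\alpha)n^2$, that has the following properties.
\begin{enumerate}
\item Its eigenvalues are the row sums of a symmetric nonnegative array $[a_{ij}]$ with $a_{ij}\le1$ for $i\ne j$ and $a_{ii}\le2$.
\item With $\mB\triangleq(\mI+\mG/\lambda)^{-1}$, every symmetric $\mM$ satisfies
\begin{equation}
\label{eq:info}
 \Exp\Big[\one_{\{X\in\cX\}}\big(\Tr(\mM\mJ_\Phi(X)\mM)-\Tr(\mM\mB\mM)\big)^+\Big]\le c\|\mM\|^2n^{4/5}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{IEEEproof}
If $\alpha=1$, take $\mG=0$. Otherwise take $\cQ_0$ from Lemma \ref{lem:key}. By \eqref{eq:gamma}, $\Tr\,\mG\ge n(n+1)-2m-2\ge(1-\alpha)n^2$.

Let $\{E_i\}$ be orthonormal eigenvectors of $\mG$, and put $a_{ij}=\Exp(E_i^T\mQ E_j)^2$. The row sums are $E_i^T\mG E_i$. Since $E_i^T\mQ E_j$ is the projection of $(E_i^TH)(E_j^TH)$ onto $\cQ_0$, $a_{ij}$ is at most the variance of this product. This proves the first property.

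For the second, let $\|\mM\|=1$. From \eqref{eq:theta} we have $\Xi=\lambda\mQ X-\mG S-w\Theta$, that is,
\begin{equation}
\label{eq:split}
 S=\mB(S+\mQ X)-\lambda^{-1}\mB(\Xi+w\Theta).
\end{equation}
Define
\[
 j=\Exp_X\|\mM\Pi_XS\|^2,\qquad v=\Exp_X\|\mM\mB(S+\mQ X)\|^2,\qquad
 \epsilon=\lambda^{-1}\big(\Exp_X\|\Pi_X(\Xi+w\Theta)\|^2\big)^{1/2}.
\]
For $X\in\cX$, applying $\mM\Pi_X$ to \eqref{eq:split} gives $\sqrt j\le\sqrt v+\epsilon$. As $j=\Tr(\mM\mJ_\Phi\mM)\le n$, we get $j-v\le2\sqrt n\,\epsilon$. By Lemma \ref{lem:key} and \eqref{eq:theta}, $\Exp[\one_{\{X\in\cX\}}\epsilon]\le cn^{3/10}$.

Finally, $v=\Tr(\mM\mB^2\mM)+X^T\mA X$, where $0\preceq\mA=\Exp[\mQ\mB\mM^2\mB\mQ]\preceq\mG$. Thus $v$ has mean $\Tr(\mM\mB(\mI+\mG/\lambda)\mB\mM)=\Tr(\mM\mB\mM)$ and variance $2\Tr(\mA^2)/\lambda^2\le cn$. Together these bounds give \eqref{eq:info}.
\end{IEEEproof}

\subsection{The Optimum Pattern}

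The array $[a_{ij}]$ plays the role of the set of unreported entries of $\mU_t$. We now maximize $\Tr\,\mB$ over such arrays. The reduction to three intervals below follows the strategy of \cite{RW}, and we give a direct proof for the function needed here.

\begin{lem}
\label{lem:graph}
The matrix $\mB$ of Theorem \ref{thm:info} satisfies $\Tr\,\mB\le n\eta(\alpha)+c\sqrt n$.
\end{lem}

\begin{IEEEproof}
Put $f_\theta(x)=1/(1+\theta x)$, so that $\Tr\,\mB=\sum_if_s(\frac1n\sum_ja_{ij})$. Lowering entries increases this sum. We may therefore delete the diagonal and assume that $\sum_{i<j}a_{ij}$ is an integer equal to $(1-\alpha)n^2/2+O(n)$. By convexity, the maximum over arrays with this total is attained at a $0$--$1$ array, i.e., a graph.

In a maximizing graph, if $\deg u\ge\deg v$, then every neighbor $z\ne u$ of $v$ is a neighbor of $u$. Otherwise, replacing the edge $vz$ by $uz$ would increase the sum by strict convexity. Now take any set of vertices, and let $u$ be a member of largest degree. Either $u$ is adjacent to all other members, or some member is adjacent to none. The vertices can thus be ordered so that each is adjacent to all or none of its predecessors.

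Define a {\em pattern} as a partition of $[0,1]$ into finitely many intervals, each marked full or empty. Two points are adjacent if the larger one lies in a full interval. Let $x(u)$ be the measure of the set of points adjacent to $u$. The pattern has density $\int x$ and value $\int f_\theta(x)$. For $\theta=s$, our graph gives a pattern with density $1-\alpha+O(1/n)$ and value at least $(\Tr\,\mB-c)/n$. The two patterns with two intervals and density $1-\alpha$, namely (full, empty) and (empty, full), have values $\eta_{\rm r}(\alpha)$ and $\eta_{\rm b}(\alpha)$. These functions are H\"older continuous with exponent $1/2$. It suffices to show that, for every $\theta>0$, any pattern can be replaced by one with at most two intervals, the same density, and no smaller value.

We use induction on the number of intervals. Remove the last interval, of length $l$, and rescale the rest. The old degrees $x$ and the new degrees $x'$ satisfy $x=(1-l)x'$ or $x=l+(1-l)x'$. In both cases $f_\theta(x)$ is a positive multiple of $f_{\theta'}(x')$ for some $\theta'>0$. By induction we may replace the rest by at most two intervals. After merging neighbors with equal marks, only (empty, full, empty) and its complement remain to be treated. Since $f_\theta(1-x)$ is a positive multiple of $f_{-\theta/(1+\theta)}(x)$, it is enough to treat (empty, full, empty) for all nonzero $\theta>-1$.

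Let the lengths be $q-p$, $p$ and $1-q$, and write $u=f_\theta(p)$, $v=f_\theta(q)$. The density is $2pq-p^2$ and the value is $\psi=pv+(q-p)u+1-q$. At fixed density, $dq/dp=-(q-p)/p$, and $p$ ranges over an interval whose endpoints, $q=1$ and $q=p$, are patterns with two intervals. Using $1-u=\theta pu$ and $u-v=\theta(q-p)uv$, we find
\[
 \frac{d\psi}{dp}=\theta(q-p)\big[u(1-u)-v(u-v)\big]=\theta^2(q-p)u\big[pu-(q-p)v^2\big].
\]
In the interior this has the sign of $g=\log\frac{pu}{(q-p)v^2}$, and
\[
 p\,\frac{dg}{dp}=u+\frac q{q-p}-2\theta(q-p)v.
\]
The right side is positive if $\theta<0$. If $\theta>0$ and $g=0$, then $p/(q-p)=v^2/u$ and $u(1-u)=v(u-v)$, so it equals $v(2+2v-u)/u>0$. Every interior critical point of $\psi$ is therefore a strict local minimum, and the maximum is at an endpoint.
\end{IEEEproof}

\vspace{2mm}
\underline{\bf\em Remarks:}
Theorem \ref{thm:info} does not involve a transmission model. Take $\mM=\mB^{-1}$ and use $\Tr(\mJ^{-1})\ge(\Tr\,\mM)^2/\Tr(\mM\mJ\mM)$. Since $\Pro(X\in\cX)\to1/2$, every list of $m$ moment functions satisfies
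\[
 \sup_{X\in\cX}\frac1n\Tr\big(\mJ_\Phi(X)^{-1}\big)\ge1+s(1-\alpha)-cn^{-1/5},
\]
where the trace is infinite if $\mJ_\Phi$ is singular. The same loss thus applies to moment estimators wherever only sums are available, as in secure or over-the-air aggregation.

\section{Decentralized Sequential Estimation}
\label{sec:dec}

In this section we turn the information bound into a bound on the stopping time, and we give an estimator that attains it.

\subsection{Schemes Based on Level-triggered Sampling}

Each sensor has $m$ registers, initially zero. At time $t$, sensor $k$ adds $\Phi(Z_t^k)+N_t^k$ to them, where $\Phi$ is its current feature map and $N_t^k\sim\cN(0,\mI)$ is independent register noise. When a register reaches or exceeds a threshold $\Delta$ in absolute value, it emits a pulse and is reset to zero. The pulse conveys its origin and the exact register content, including the overshoot, as in \cite{YMW}. The FC may use the entire history of pulses to stop and to estimate.

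The register noise models finite precision. Without it, one real number could store arbitrarily many counts. The designer can make it as unimportant as desired by scaling up $\Phi$.

A {\em design} has a finite set of feature maps of length $m$. For each small $C$ it specifies a threshold $\Delta$, a deterministic schedule of maps for each sensor, and a pair $(\cT,\hat X)$ that meets the constraint in \eqref{eq:problem}. A sensor keeps each map for at least $\Delta$ steps, and clears its registers when it switches. We require $\Delta\to\infty$ as $C\to0$, at any rate. This says that transmissions are infrequent, and it prevents $n+1$ registers from forwarding the raw data. Define
\begin{equation}
 \rho_{\rm sch}\triangleq\inf_{\text{designs}}\ \liminf_{C\to0}\ \frac{KC}n\sup_{X\in\cX}\Exp_X[\cT],
\end{equation}
and let $\rho_{\rm fix}$ be the same infimum over designs with a single feature map.

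\subsection{Decentralized Estimator Based on a Graph}

Take a graph on $\{1,\ldots,n\}$ with at most $m-2n$ edges. Let $d_i$ be the number of other vertices that are {\em not} adjacent to $i$, and put
\[
 \omega_i=\frac1{1+sd_i/n},\qquad\bar\omega=\frac1n\sum_i\omega_i.
\]
Algorithm \ref{alg} runs through the cyclic rotations of the graph and weights each normal equation by its reliability. If the graph is invariant under rotation, then no switching is needed and a single map is used.

\begin{algorithm}[htb]\small
\caption{The estimation procedure for a graph, a gain $g$, and a time $t$ divisible by $n$}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $\Delta=t^{1/4}$
\FOR{$j=1:n$}
\STATE Rotate the graph and its weights by $j$, and let $\mD_j$ be the diagonal matrix of the rotated weights
\STATE For $t/n$ steps, each sensor accumulates $gh_iy$ and $gh_i^2$ for all $i$, and $gh_ih_l$ for all edges $il$
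\STATE The FC adds the received values and divides by $g$ to form $\widetilde V_j$ and $\widetilde\mU_j$, with unreported entries set to zero
\ENDFOR
\STATE Stop, and compute $\widetilde V=\frac1{Kt}\sum_j\mD_j\widetilde V_j$ and $\widetilde\mU=\frac1{Kt}\sum_j\mD_j\widetilde\mU_j$
\STATE Return the point of $\cX$ nearest to $\widetilde\mU^{-1}\widetilde V$, or $0$ if $\widetilde\mU$ is singular
\end{algorithmic}
\end{algorithm}

\begin{pro}
\label{pro:upper}
For every such graph, $\rho_{\rm sch}\le1/\bar\omega$. If the graph is invariant under rotation, then $\rho_{\rm fix}\le1/\bar\omega$.
\end{pro}

\begin{IEEEproof}
In this proof $n$ and $K$ are fixed, and all bounds are uniform in $X\in\cX$. One observation contributes to the $i$-th normal equation the residual $h_i(w+\sum_lh_lx_l)$, where $l$ runs over the other vertices not adjacent to $i$. This residual has mean zero and variance $1+\sum_lx_l^2$. Averaging over the rotations replaces each $x_l^2$ by $\|X\|^2/n$, so the total weighted variance is
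\[
 \sum_i\omega_i^2\big(1+d_i\|X\|^2/n\big)\le n\bar\omega.
\]
The contents left in the registers change $\widetilde V$ and $\widetilde\mU$ by $O(\Delta/t)=o(t^{-1/2})$. Including the register noise, we get
\[
 \Exp_X\|\widetilde V-\widetilde\mU X\|^2\le\frac{n\bar\omega+O(g^{-2})+o(1)}{Kt},\qquad
 \Exp_X\|\widetilde\mU-\bar\omega\mI\|^4=O(t^{-2}).
\]
The event $\|\widetilde\mU-\bar\omega\mI\|>t^{-1/8}$ has probability $O(t^{-3/2})$, and the error on it is bounded. Outside it, $\|\hat X-X\|\le\|\widetilde V-\widetilde\mU X\|/(\bar\omega-t^{-1/8})$. The MSE is thus at most $(n/\bar\omega+O(g^{-2})+o(1))/(Kt)$. Choose $t$ to meet the target $C$, let $C\to0$, and take the infimum over $g$.
\end{IEEEproof}

\subsection{The Optimum Average Stopping Time}

The FC sees the times of the pulses as well as the totals, and it may stop adaptively. We show that neither helps it to exceed $\mJ_\Phi$. We begin with the sum over one segment of $\ell$ steps.

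\begin{lem}
\label{lem:clt}
Let $\bar S=\sum_{t\le\ell}S_t$ and $W=\sum_{t\le\ell}(\Phi(Z_t)+N_t)$. For symmetric $\mM$ and $X\in\cX$, put $j_{\Phi,\ell}(X)=\ell^{-1}\Exp_X\|\mM\,\Exp_X[\bar S|W]\|^2$. Then $j_{\Phi,\ell}\le\|\mM\|_F^2$ and $\limsup_{\ell\to\infty}j_{\Phi,\ell}(X)\le\Tr(\mM\mJ_\Phi(X)\mM)$.
\end{lem}

\begin{IEEEproof}
The first claim is Jensen's inequality. For the second, put $O_\ell=\ell^{-1/2}\sum_t(S_t-\Pi_XS_t)$ and $Y_\ell=\ell^{-1/2}\sum_t(\Phi(Z_t)-\Exp_X\Phi)$. By Jensen's inequality for the part $\sum_t\Pi_XS_t$, it suffices to show that $\Exp_X[O_\ell|W]\to0$ in $L^2$.

The vectors $O_\ell$ and $Y_\ell$ are centered and uncorrelated. They converge jointly in law, with second moments, to independent Gaussian vectors $O$ and $Y$. Couple them so that they converge in $L^2$. Observing $W$ amounts to observing $Y_\ell$ in standard Gaussian noise, whose density we denote by $\varphi$. Since $\Exp[O\varphi(u-Y)]=0$,
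\[
 \Exp_X\big\|\Exp_X[O_\ell|W]\big\|=\int\big\|\Exp[O_\ell\varphi(u-Y_\ell)]\big\|\,du
 \le\Exp\|O_\ell-O\|+\Exp\big[\|O\|\,\|Y_\ell-Y\|\big]\to0.
\]
Uniform integrability of $\|O_\ell\|^2$ upgrades this to convergence in $L^2$.
\end{IEEEproof}

The next bound is a sequential form of the van Trees inequality \cite{GL} for level-triggered sampling.

\begin{pro}
\label{pro:lower}
Let $\pi$ be a smooth density supported inside $\cX$ with finite Fisher information. Let $\mM\succeq0$, $a>0$ and $\tau>1$. Suppose that every map $\Phi$ of a design satisfies $\int(\Tr(\mM\mJ_\Phi\mM)-a)^+\pi\,dX\le\delta$. Then
\[
 \liminf_{C\to0}\ KC\sup_{X\in\cX}\Exp_X[\cT]\ge\Big(1-\frac1\tau\Big)^2\frac{(\Tr\,\mM)^2}{a+\tau\delta}.
\]
\end{pro}

\begin{IEEEproof}
Divide time into segments of $\ell$ steps. For each sensor and segment, give the FC a report with three items: the sum $W$ of the increments, the indicator $\iota$ that a pulse or a switch occurs in the segment, and, if $\iota=1$, all observations and register noises of the segment. Let $\cG_i$ be generated by the reports of the first $i$ segments. It determines all pulses so far and the current register contents.

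Let $\bar S_i^k$ be the score of segment $i$ at sensor $k$, and put $D_i^k=\Exp_X[\bar S_i^k|\cG_i]$. Given $\cG_{i-1}$, these vectors are centered and independent across sensors. Later reports are functions of $\cG_i$ and fresh data, so $\Exp_X[\bar S_i^k|\cG_j]=D_i^k$ for $j\ge i$. With $p_i^k=\Pro_X(\iota_i^k=1|\cG_{i-1})$, we claim that
\begin{equation}
\label{eq:segment}
 \Exp_X\big[\|\mM D_i^k\|^2\,\big|\,\cG_{i-1}\big]\le\ell\,j_{\Phi,\ell}(X)+c_\ell\sqrt{p_i^k},
\end{equation}
where $\Phi$ is the map in use at the start of the segment. Here and below, $c_\ell$ denotes constants that do not depend on $X$ or $C$.

If the segment contains a switch, then $p_i^k=1$ and the claim is trivial. Otherwise, condition on $\cG_{i-1}$ and put $O=\bar S-\Exp[\bar S|W]$ and $p_W=\Pro(\iota=1|W)$. Since $\Exp[\iota O|W]=-\Exp[(1-\iota)O|W]$, its squared norm is at most $\min\{p_W,1-p_W\}\Exp[\|O\|^2|W]$. Therefore
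\begin{align*}
 \Exp\big\|\Exp[O|\text{report}]\big\|^2
 &=\Exp\big[\iota\|O\|^2\big]+\Exp\frac{\|\Exp[\iota O|W]\|^2}{1-p_W}\\
 &\le\Exp\big[\iota\|O\|^2\big]+2\Exp\big[\iota\,\Exp[\|O\|^2|W]\big]
 \le3\sqrt{p_i^k\,\Exp\|O\|^4},
\end{align*}
with $0/0=0$. We have $\Exp\|O\|^4\le16\Exp\|\bar S\|^4$, which does not depend on $X$. As $D_i^k$ is the orthogonal sum of $\Exp[\bar S|W]$ and $\Exp[O|\text{report}]$, \eqref{eq:segment} follows.

Let $\bar t=\sup_X\Exp_X[\cT]$, which we may assume finite. Put $t_0=\lfloor\tau\bar t\rfloor$ and $\nu=\lceil\min\{\cT,t_0\}/\ell\rceil$. Then $\nu$ is a $\{\cG_i\}$-stopping time with $\ell\Exp_X\nu\le\bar t+\ell$ and $\ell\nu\le\tau\bar t+\ell$. Each pulse uses up at least $\Delta$ of the total absolute increments of its register, and switches are at least $\Delta$ steps apart. The increments have bounded means in absolute value, so Wald's argument gives
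\[
 \Exp_X\sum_{i\le\nu}p_i^k=\Exp_X\sum_{i\le\nu}\iota_i^k\le c_\ell(\bar t+\ell)/\Delta.
\]
Put $D=\sum_{i\le\nu}\sum_kD_i^k$ and $\delta_\ell=\max_\Phi\int(j_{\Phi,\ell}-a)^+\pi\,dX$. Sum \eqref{eq:segment}, using $j_{\Phi,\ell}\le a+(j_{\Phi,\ell}-a)^+$ and the Cauchy--Schwarz inequality. Because the schedule is deterministic, averaging over $X\sim\pi$ yields
\begin{equation}
\label{eq:total}
 \Exp_\pi\|\mM D\|^2\le K\big[a(\bar t+\ell)+\delta_\ell(\tau\bar t+\ell)+c_\ell(\bar t+\ell)\Delta^{-1/2}\big].
\end{equation}

The event $\{\cT\le t_0,\nu=j\}$, and $\hat X$ on it, are functions of the data of the first $j$ segments. Integrate by parts in $X$ with these data fixed, condition on $(X,\cG_j)$, and sum over $j$. This gives
\[
 \Exp_\pi\big[\one_{\{\cT\le t_0\}}(\hat X-X)^T\mM(D+\nabla\log\pi)\big]=\Pro_\pi(\cT\le t_0)\,\Tr\,\mM\ge(1-1/\tau)\,\Tr\,\mM.
\]
The left side is at most $\sqrt C\,[(\Exp_\pi\|\mM D\|^2)^{1/2}+(\Exp_\pi\|\mM\nabla\log\pi\|^2)^{1/2}]$. Insert \eqref{eq:total} and let $C\to0$ to obtain the assertion with $\delta_\ell$ in place of $\delta$. Finally, $\limsup_\ell\delta_\ell\le\delta$ by Lemma \ref{lem:clt} and Fatou's lemma.
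\end{IEEEproof}

We can now state the main result.

\begin{thm}
\label{thm:main}
Fix $s>0$. As $n\to\infty$, uniformly in $K$ and $m\ge2n$,
\begin{equation}
\label{eq:main}
 \rho_{\rm fix}=1+s(1-\alpha)+O(n^{-1/10}),\qquad
 \rho_{\rm sch}=\frac1{\eta(\alpha)}+O(n^{-1/10}).
\end{equation}
\end{thm}

\begin{IEEEproof}
For the upper bounds, apply Proposition \ref{pro:upper} to three graphs, each as large as $m-2n$ edges allow. The {\em cyclic band} joins vertices within a given cyclic distance. It is invariant under rotation and has $d_i/n=1-\alpha+O(1/n)$, which gives the bound on $\rho_{\rm fix}$. The {\em row graph} has all edges that meet a given set of vertices, and the {\em block graph} has all edges inside a given set. For these, $\bar\omega$ equals $\eta_{\rm r}(\alpha)$ and $\eta_{\rm b}(\alpha)$, respectively, up to $O(n^{-1/2})$.

For the lower bounds, note that the mass of $\cX$ under $\cN(0,\mI/\lambda)$ tends to $1/2$. Multiply this Gaussian density by the square of a smooth cutoff and normalize. For large $n$ this gives a density $\pi$ as in Proposition \ref{pro:lower} that is at most three times the Gaussian one. By \eqref{eq:info}, we may take $\delta=cn^{4/5}$ in both of the following cases. We set $\tau=n^{1/10}$.

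For a single map, choose $\mM=\mB^{-1}$ and $a=\Tr(\mM\mB\mM)=\Tr\,\mM$. Then $\|\mM\|\le1+2s$ and $a\ge n(1+s(1-\alpha))$, and Proposition \ref{pro:lower} gives the lower bound $a-cn^{9/10}$.

For a schedule, choose $\mM=\mI$. By Lemma \ref{lem:graph}, $a=n\eta(\alpha)+c\sqrt n$ serves for all maps. Since $\eta\ge1/(1+s)$, Proposition \ref{pro:lower} gives the lower bound $n/\eta(\alpha)-cn^{9/10}$. Dividing by $n$ completes the proof.
\end{IEEEproof}

\subsection{Discussions}

For white regressors, the estimator of \cite{YMW} divides each entry of $V_t$ by the corresponding diagonal entry of $\mU_t$. This is the case of the graph without edges. With exact sums at a fixed time, conditioning on each regressor coordinate in turn shows that its MSE is $(n+(n-1)\|X\|^2)/(Kt-2)$. The omitted entries of $\mU_t/t$ do vanish, but only at the rate $t^{-1/2}$ of the estimation error itself. At high accuracy, that estimator is therefore close to the centralized one only at low SNR. Theorem \ref{thm:main} shows that, for large $n$, no other choice of $o(n^2)$ sums does better.

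Table \ref{tab} evaluates the two limits in \eqref{eq:main}. Scheduling helps most at high SNR. For $\alpha>0$, the factor $1/\eta(\alpha)$ stays below $1/(1-\sqrt{1-\alpha})$ for every $s$, whereas $1+s(1-\alpha)$ is unbounded in $s$ unless $\alpha=1$. For $0<\alpha<1$, the difference $\eta_{\rm r}-\eta_{\rm b}$ has the sign of $(1+s)\sqrt{1-\alpha}-\sqrt\alpha$. The optimum pattern thus changes from rows to a block at
\[
 \alpha=\frac{(1+s)^2}{1+(1+s)^2}.
\]

\begin{table}[htb]
\centering
\caption{Limiting ratio of the optimum stopping time to the centralized one, for $s=10$}
\label{tab}
\begin{tabular}{l|ccccc}
$\alpha$ & $0$ & $0.25$ & $0.5$ & $0.75$ & $1$\\\hline
Single map & $11$ & $8.5$ & $6$ & $3.5$ & $1$\\
Schedule & $11$ & $4.47$ & $2.63$ & $1.71$ & $1$
\end{tabular}
\end{table}

It is essential that the functions are chosen in advance. If the FC broadcasts a pilot estimate $X_0$, the sensors can replace $y$ by $y-H^TX_0$, which lowers the relevant SNR to $\|X-X_0\|^2$. This is the classical one-step construction \cite{vdV}. Sensors that store and invert their own Gram matrices also avoid the loss. Theorem \ref{thm:main} measures what these capabilities are worth.

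The theorem takes $C\to0$ first and $n\to\infty$ second, with $s$ fixed, and we have not optimized its error term. The upper bounds of Proposition \ref{pro:upper} hold for every $n$.

\section{Conclusions}
\label{sec:conc}

We have determined how the optimum average stopping time of decentralized Gaussian linear regression depends on the number of running sums, when the accuracy is high and the dimension is large. Arbitrary functions of the observations are asymptotically no more useful than $V_t$ and entries of the Gram matrix. A cyclic band is optimum for a single map, and rotating rows or a rotating block are optimum under a schedule. With functions chosen in advance, the centralized stopping time is reached only with $(1-o(1))n^2/2$ sums, and $o(n^2)$ sums lose a factor of one plus the SNR.

\section*{Appendix: Proof of Lemma \ref{lem:key}}

Put $G=\sqrt\lambda X\sim\cN(0,\mI)$, $b=\|H\|/\sqrt\lambda$ and $\zeta=G^TH/\|H\|$, so that $H^TX=b\zeta$. Let $\mu$ be the marginal law of $Z$. Under $\mu$, $H$ is standard Gaussian and $y$ given $H$ is $\cN(0,1+b^2)$. We write $\Exp_G$ and $\Exp_\mu$ for integration over one marginal with the other variable fixed, and $\Exp_\otimes=\Exp_G\Exp_\mu$. The joint law has the density
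\[
 L=\sqrt{1+b^2}\,\exp\Big(\frac{y^2}{2(1+b^2)}-\frac{(y-b\zeta)^2}2\Big)
\]
with respect to the product of the marginals. Its gradient in $G$ is $\nabla L=SL/\sqrt\lambda$. Under the joint law, $\xi=\sqrt{1+b^2}\,\zeta-by/\sqrt{1+b^2}$ is standard Gaussian given $Z$.

A prime refers to an independent copy $Z'\sim\mu$, with the same $G$. For fixed $Z$ and $Z'$, the variables $\zeta$ and $\zeta'$ have correlation $r=H^TH'/(\|H\|\|H'\|)$. For each fixed $j$, $\Exp|r|^j=O(n^{-j/2})$.

The subspace $\cQ_0$ will be orthogonal to the features under $\mu$, whereas $\Pi_X$ is defined under $\Pro_X$. Since $L$ is not bounded below, the two norms are not directly comparable. We first compare them up to a power of $n$, and then improve this to a power of $\log n$.

\vspace{1mm}
{\em Step 1: Truncation and choice of $\cQ_0$.}
Let $\Omega_0$ be the set of $Z$ on which $\|H\|^2\le2n$, $y^2\le2(1+b^2)\log n$, and $\|\Phi\|$ is below a level so large that $\mu(\Omega_0^c)\le4/n$. On $\Omega_0$ we have $b^2\le2s$, and hence
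\begin{equation}
\label{eq:Lup}
 L+\|\nabla L\|\le cn.
\end{equation}
If also $\zeta^2\le6\log n$, then $L\ge e^{-y^2-b^2\zeta^2}\ge n^{-\beta}$, where $\beta=2+16s$. Thus $\Pro_G(L<n^{-\beta})\le n^{-3}$ for each $Z\in\Omega_0$.

Let the entries of $\Psi$ be an orthonormal basis in $L^2(\mu)$ of the span of $\one_{\Omega_0}$ and the entries of $\one_{\Omega_0}\Phi$. Then $\Exp_\mu\|\Psi\|^2\le m+1\le n^2$, and
\[
 \Exp_X[\Psi\Psi^T]=\Exp_\mu[L\Psi\Psi^T]\succeq n^{-\beta}\big(\mI-\Exp_\mu[\one_{\{L<n^{-\beta}\}}\Psi\Psi^T]\big).
\]
The subtracted matrix has expected trace at most $1/n$. By Markov's inequality there is a set $\mathcal A$ with $\Pro(X\notin\mathcal A)\le2/n$ such that
\begin{equation}
\label{eq:gram}
 \Exp_X[\Psi\Psi^T]\succeq\tfrac12n^{-\beta}\mI,\qquad X\in\mathcal A.
\end{equation}

Put $\Omega=\Omega_0\cap\{\|\Psi\|^2\le n^3\}$, so that $\mu(\Omega^c)\le5/n$. Let $\mathcal V$ be the span of $\one_\Omega$ and the entries of $\one_\Omega\Phi$. Define $\cQ_0$ as the set of elements of $\cQ$ orthogonal to $\mathcal V$ in $L^2(\mu)$. Its codimension is at most $m+1$.

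Now put
\[
 F=\one_{\{X\in\cX\}}\Pi_X\Xi,\qquad\widetilde F=\one_{\{X\in\mathcal A\}}\one_\Omega F,\qquad f^2=\Exp\|F\|^2=\Exp[F^T\Xi].
\]
We must show that $f\le cn^{13/10}$. The vector $\Xi$ is a polynomial of degree at most four in $(X,H,w)$. H\"older's inequality, (G2) and \eqref{eq:xi} give
\begin{equation}
\label{eq:trunc}
 \big|\Exp[(F-\widetilde F)^T\Xi]\big|\le f\,(\Exp\|\Xi\|^4)^{1/4}(7/n)^{1/4}\le cn^{5/4}f.
\end{equation}
We can also write $\one_{\{X\in\mathcal A\}}\one_{\Omega_0}F=\mA(X)\Psi(Z)$. Since $\Exp_X\|F\|^2\le cn^3$ by \eqref{eq:xi}, \eqref{eq:gram} gives $\|\mA(X)\|_F^2\le cn^{\beta+3}$ for all $X$.

\vspace{1mm}
{\em Step 2: Comparison of norms by moment matching.}
Fix $k=\lceil4\beta\rceil+30$. For $Z\in\Omega$, choose a polynomial $p_Z$ of degree less than $k$ such that
\[
 \chi=L\,p_Z(\xi)\one_{\{|\xi|\le1\}}\quad\text{satisfies}\quad\Exp_G[\chi\xi^j]=\Exp_G[\xi^j],\quad0\le j<k.
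\]
This is a linear system for the coefficients of $p_Z$. Its matrix has entries $\int_{-1}^1x^{i+j}\varphi(x)\,dx$, where $\varphi$ is the standard Gaussian density, so it is positive definite and depends only on $k$. The right sides are bounded by $c(\log n)^{k/2}$. Therefore
\begin{equation}
\label{eq:chi}
 |\chi|\le c(\log n)^{k/2}L,
\end{equation}
and $\Exp_G(1-\chi)^2\le cn^3$ by \eqref{eq:Lup}. As a function of $\zeta$, $1-\chi$ is orthogonal to all polynomials of degree less than $k$. By (G1), $|\Exp_G[(1-\chi)(1-\chi')]|\le cn^3|r|^k$ on $\Omega\times\Omega$. Consequently,
\[
 \Exp_G\big\|\Exp_\mu[\one_\Omega(1-\chi)\Psi\Psi^T]\big\|_F^2
 =\Exp\Big[\one_\Omega\one_\Omega'(\Psi^T\Psi')^2\,\Exp_G[(1-\chi)(1-\chi')]\Big]\le cn^{9-k/2}.
\]
Since $\|\widetilde F\|^2=\one_\Omega\Tr(\mA^T\mA\Psi\Psi^T)$, we obtain
\[
 \big|\Exp_\otimes[(1-\chi)\|\widetilde F\|^2]\big|\le cn^{\beta+3}\,n^{9/2-k/4}\le c.
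\]
By \eqref{eq:chi}, $\Exp_\otimes[\chi\|\widetilde F\|^2]\le c(\log n)^{k/2}f^2$. Adding the two bounds gives
\begin{equation}
\label{eq:compare}
 \Exp_\otimes\|\widetilde F\|^2\le c(\log n)^{k/2}f^2+c.
\end{equation}

\vspace{1mm}
{\em Step 3: Correlation with $\Xi$.}
Let $\{v_l\}$ be an orthonormal basis of $\mathcal V$, which has at most $n^2$ elements. Write $\widetilde F=\sum_lA_l(G)v_l(Z)$, so that $\sum_l\Exp_G\|A_l\|^2=\Exp_\otimes\|\widetilde F\|^2$. Define the matrix fields
\[
 \mW_l(G)=\Exp_\mu[v_lL\mQ]=\Exp_\mu[v_l(L-1)\mQ].
\]
The two expressions agree because $\cQ_0$ is orthogonal to $\mathcal V$. By \eqref{eq:Lup}, these fields and their first derivatives are bounded. Since $L\Xi=\sqrt\lambda\,\mQ(LG-\nabla L)$,
\begin{equation}
\label{eq:corr}
 \Exp[\widetilde F^T\Xi]=\sqrt\lambda\sum_l\Exp_G\big[A_l^T(\mW_lG-\dv\mW_l)\big].
\end{equation}
Expand $L=1+\sum_{j\ge1}\gamma_j(Z)\mathsf h_j(\zeta)$. Applying (G3) to each row, and then (G1), gives
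\begin{equation}
\label{eq:kernel}
 \sum_l\Exp_G\|\mW_lG-\dv\mW_l\|^2\le\Exp\Big[\Big(\sum_lv_lv_l'\Big)\Tr(\mQ\mQ')\,\kappa\Big],
\end{equation}
where
\[
 \kappa=\one_\Omega\one_\Omega'\,\Exp_G\big[(L-1)(L'-1)+\nabla L^T\nabla L'\big]=\one_\Omega\one_\Omega'\sum_{j\ge1}(1+j)\gamma_j\gamma_j'r^j.
\]
The coefficient $\gamma_j$ is the mean of $\mathsf h_j(\zeta)$ given $Z$ under the joint law. On $\Omega$, this conditional law is Gaussian with mean $O(\sqrt{\log n})$ and variance at most one, so $|\gamma_j|\le c\log^2n$ for $j\le4$. For the other terms, \eqref{eq:Lup} gives $\sum_j(1+j)\gamma_j^2\le\Exp_G[L^2+\|\nabla L\|^2]\le cn^2$. Hence
\[
 |\kappa|\le c|r|\log^4n+cn^2|r|^5,\qquad(\Exp\kappa^4)^{1/4}\le cn^{-1/2}\log^4n.
\]
In \eqref{eq:kernel}, $\sum_lv_lv_l'$ has $L^2$ norm at most $n$, and $\Tr(\mQ\mQ')$ has $L^4$ norm at most $cn$ by \eqref{eq:gamma} and (G2). By H\"older's inequality, \eqref{eq:kernel} is at most $cn^{3/2}\log^4n$. Applying the Cauchy--Schwarz inequality to \eqref{eq:corr} and using \eqref{eq:compare}, we get
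\[
 \big|\Exp[\widetilde F^T\Xi]\big|\le cn^{5/4}(\log n)^{2+k/4}(f+1).
\]
Together with \eqref{eq:trunc}, this shows that $f^2\le cn^{5/4}(\log n)^{2+k/4}(f+1)$. Since $k$ depends only on $s$, we conclude that $f\le cn^{13/10}$, which proves the lemma.

\end{document}
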